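\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\tW}{\widetilde{\mathsf{W}}}
\newcommand{\Hel}{\mathsf{H}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Law}{\operatorname{Law}}

\title{CS-DRC: Distributionally Robust Control by Conditional Shaping\\
\emph{Near-Optimal Ambiguity Tubes under Nondegenerate Noise}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
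A plan or policy validated on a nominal model can be trusted only while the true state distribution stays near the nominal one. $\mathcal{L}_1$ distributionally robust adaptive control certifies a Wasserstein tube around the nominal law, but it needs contraction and small unmatched uncertainties, and it does not tell us how thin the tube could be. We determine the least possible radius up to logarithmic factors, separately for each true system, and attain it with a single controller.

We consider underactuated It\^o systems with unconstrained inputs and unknown, time-varying coefficients that are smooth in the state. We assume bounded and uniformly nondegenerate noise in the unactuated directions, a nominal law with a Poincar\'e-type inequality and a smooth conditional law, and a baseline feedback that stabilizes all candidate systems in $p$-th moment, $p\ge2$. Our randomized controller sees one trajectory and estimates no model. Started from the nominal law, it keeps the $p$-Wasserstein distance to that law below $C\log^3(1/\epsilon)(\rho^\star+\epsilon)$ at every time. Here $\epsilon$ is a design tolerance, and $\rho^\star$ is the least radius attainable with complete knowledge of the true dynamics, future included. For laws generated by a nominal model, we bound the radius by the model's \emph{in-distribution} error, and we give a necessary and sufficient condition for $\rho^\star=0$ that is weaker than matching. Some power of the logarithm is unavoidable, and without noise the result is false.
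\end{abstract}

\section{Introduction}

The learned components of a control system come with guarantees that are averages over a training distribution. Robust control offers guarantees of another kind, which hold for all states and tend to be conservative. Gahlawat, Karumanchi and Hovakimyan~\cite{drac} proposed to connect the two through a certificate on distributions: feedback should keep the law of the true state, at every time, in a Wasserstein ball around the nominal law. These balls form an \emph{ambiguity tube}. Its radius is the margin that a planner has to give away, so one wants to know how small it can be made.

There are two obstacles to a small radius. The first is structural. An \emph{unmatched} uncertainty acts in directions where the input does not, and it cannot be cancelled. The second is informational. The certificate concerns a distribution, while the controller sees a single trajectory and does not know the dynamics that produced it.

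We measure the first obstacle by one number, and we show that the second costs only logarithmic factors. Split the state into an unactuated part $Y$ and an actuated part $Z$. Our controller, \emph{CS-DRC}, rapidly redraws $Z$ from its nominal conditional law given $Y$. A supervisor calls a baseline stabilizer when the trajectory strays too far or for too long. Let $\rho^\star$ be the least radius that any input can achieve on the system at hand. Starting from the nominal law, the true and nominal laws $\X_t$ and $\X_t^\star$ satisfy
\begin{equation}\label{eq:intro}
\sup_{t\ge0}\W(\X_t,\X_t^\star)\le C\log^3(1/\epsilon)\,(\rho^\star+\epsilon).
\end{equation}
The hypotheses, stated in Sec.~\ref{sec:assumptions}, are smooth coefficients, bounded nondegenerate noise on $Y$, a regular nominal law with a Poincar\'e-type inequality, and the existence of the baseline. The input is unconstrained. Under these hypotheses, a conservative stabilizer can always be upgraded to a nearly optimal distributional certificate.

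\subsection{Prior art}

\textbf{\emph{(i) Distributionally robust adaptive control:}} The closest work is $\mathcal{L}_1$-DRAC~\cite{drac}, which has since been used in imitation learning~\cite{drip}, planning~\cite{planning} and covariance steering~\cite{steering}. The analysis in~\cite{drac} requires a contracting nominal drift whose rate exceeds the slope of the unmatched uncertainty. Its radius stays above a multiple of the noise bound even when there is no uncertainty, and no lower bound is given. On the other hand, it allows degenerate, H\"older continuous and unbounded diffusions in the unactuated directions, which we do not.

\textbf{\emph{(ii) Control-theoretic approaches:}} The matching condition for invariance of trajectories goes back to Dra\v{z}enovi\'c~\cite{drazenovic}. For known linear systems, the covariances that feedback can maintain are described in~\cite{hotz,chen}. Our condition for zero radius is a nonlinear counterpart of those conditions. Comparison with a better informed controller is the subject of competitive and regret-optimal control, see~\cite{goel,fiechtner} for linear systems with quadratic costs. The use of a trusted fallback controller is the Simplex idea~\cite{sha}.

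\textbf{\emph{(iii) Learning under distribution shift:}} Lyapunov density models~\cite{kang} keep a deterministic system within the region covered by its data. Lee, Lu and Tan~\cite{lee} show that a Langevin diffusion whose drift is accurate on average stays near its target for a limited time, given a warm start. They compare it with a corrected process, and we use the same idea in Lemma~\ref{lem:mixing}. Recent work on the accumulation of such errors includes~\cite{giapitzakis}. Our horizon is infinite, and our benchmark is the best possible input.

\textbf{\emph{(iv) Probabilistic tools:}} Our reference process has conditionally averaged coefficients, as in Gy\"ongy's mimicking theorem~\cite{gyongy} and the effective dynamics of Legoll and Leli\`evre~\cite{legoll}. Producing it with a fast variable is the averaging principle~\cite{khasminskii}. Deducing mixing from isoperimetry and one-step smoothing follows~\cite{lovasz}. We also use variants of Peyre's transport inequality~\cite{peyre} and of the Hellinger--Wasserstein smoothing estimate of Luise and Savar\'e~\cite{luise}.

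\subsection{Contributions}

Items (i)--(iii) hold under Assumptions~\ref{as:plant}--\ref{as:baseline}, for every order $p\ge2$.

\textbf{\emph{(i)}} We identify the \textbf{least ambiguity radius} over an infinite horizon, up to logarithmic factors. It is the distance by which an explicit uncontrolled diffusion departs from the nominal law within one unit of time.

\textbf{\emph{(ii)}} We construct \textbf{one feedback that satisfies~\eqref{eq:intro} for every system in the uncertainty class} (Theorem~\ref{thm:main}). Drift and diffusion uncertainties may be unmatched and may vary arbitrarily fast in time. No contraction or small-gain condition is imposed. The bandwidth and sampling rate are polynomial in $1/\epsilon$.

\textbf{\emph{(iii)}} When the nominal law is generated by a nominal model, we bound the radius by the \textbf{model error averaged under the nominal law}. We also obtain a necessary and sufficient \textbf{matching condition in distribution} (Corollary~\ref{cor:matching}).

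\textbf{\emph{(iv)}} We prove that no feedback can reduce the factor $\log^3(1/\epsilon)$ in~\eqref{eq:intro} to $o(\log^{1-1/p}(1/\epsilon))$ for all classes. We also show that~\eqref{eq:intro} fails for every feedback on a class of noiseless systems.

\subsection{Article Organization}

Section~\ref{sec:setup} introduces the systems, the assumptions and the benchmark. Section~\ref{sec:design} defines the controller. Section~\ref{sec:analysis} studies a reference process, then the true process, and ends with a discussion. Appendix~\ref{app:technical} contains analytic estimates, Appendix~\ref{app:true} treats the sampled loop, and Appendix~\ref{app:limits} proves the two impossibility results.

\subsection{Notation}

Fix $p\ge2$ and let $q=p/(p-1)$. We write $|\cdot|$ for Euclidean norms, $\|\cdot\|_\kappa$ for the $L^\kappa$ norm of a random variable, and $A:B=\operatorname{Tr}(A^\top B)$. For a measure $\mu$, a function $\phi$ and a Markov kernel $P$, the symbols $\mu\phi$, $\mu P$ and $P\phi$ have their usual meanings.

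The Wasserstein distance of order $p$ is $\W$, and $\tW\le\W$ is the same distance for the ground metric $|x-x'|\wedge1$. Their $p$-th powers are jointly convex. Optimal couplings are always chosen measurably in any parameters~\cite[Cor.~5.22]{villani}. The Hellinger distance of order $p$ is
\[
\Hel(\mu,\nu)=\Big(\int\big|(d\mu/d\lambda)^{1/p}-(d\nu/d\lambda)^{1/p}\big|^p\,d\lambda\Big)^{1/p},\qquad\lambda=\mu+\nu .
\]
It is a metric. Since $\Hel^p$ is an $f$-divergence, $\Hel$ does not increase under Markov kernels, and it equals its supremum over finite partitions. Minkowski's inequality gives
\begin{equation}\label{eq:hel}
(\mu\phi)^{1/p}\le(\nu\phi)^{1/p}+\Hel(\mu,\nu),\qquad0\le\phi\le1 .
\end{equation}
The letter $C$ denotes constants that depend only on $p$, the dimensions, and the constant $L$ of Sec.~\ref{sec:assumptions}.

\section{Systems, Assumptions, and Problem Statement}\label{sec:setup}

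\subsection{The Systems}

\begin{definition}[Plants]
A \textbf{plant} $F=(b,\sigma,b^\parallel,\sigma^\parallel)$ is a system with state $X=(Y,Z)\in\R^k\times\R^m$ and dynamics
\begin{equation}\label{eq:plant}
\begin{aligned}
dY_t&=b(t,X_t)\,dt+\sigma(t,X_t)\,dW_t,\\
dZ_t&=\big(U_t+b^\parallel(t,X_t)\big)\,dt+\sigma^\parallel(t,X_t)\,dW_t,
\end{aligned}
\end{equation}
where $W$ is a Brownian motion in $\R^d$. We set $a=\sigma\sigma^\top$. The \textbf{true plant} is an unknown member of a class $\mathfrak{F}$.
\end{definition}

A control-affine system with a constant input matrix $g$ of full column rank takes this form in the coordinates $x=g^\perp y+gz$. Uncertainty in $(b^\parallel,\sigma^\parallel)$ is matched, and uncertainty in $(b,\sigma)$ is unmatched.

\begin{definition}[Processes]
An \textbf{admissible process} for $F$ is a continuous adapted solution of~\eqref{eq:plant}, on any filtered probability space, with any initial law and any progressively measurable, locally integrable input $U$.

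A \textbf{feedback} is a nonanticipative measurable function of the state path and an independent random seed, under which~\eqref{eq:plant} has a pathwise unique strong solution for every $F\in\mathfrak{F}$. The closed-loop law of $X_t$ is the \textbf{true law} $\X_t$. The \textbf{nominal law} is a given weakly continuous family $(\X_t^\star)_{t\ge0}$ of probability measures.
\end{definition}

\subsection{Assumptions}\label{sec:assumptions}

One constant $L\ge1$ serves in all three assumptions. It need not be small.

\begin{assumption}[True Plant]\label{as:plant}
For every $F\in\mathfrak{F}$, the four coefficients are continuous in $(t,x)$, bounded by $L$ at $x=0$, and $L$-Lipschitz in $x$. The functions $b$ and $\sigma$ are $C^4$ in $x$, with derivatives of orders one to four bounded by $L$. Moreover, $L^{-1}I\preceq a(t,x)\preceq LI$.
\end{assumption}

\begin{assumption}[Nominal Law]\label{as:nominal}
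The measure $\X_t^\star$ is the law of $(Y,G_t(Y,\xi))$, where $Y\sim\pi_t$ and $\xi$ is an independent standard Gaussian vector in $\R^{m'}$. The known map $G$ is $C^4$ in $y$, is $L$-Lipschitz in $\xi$, and satisfies
\begin{gather*}
|G_t(y,\xi)|\le L(1+|y|+|\xi|),\qquad|\nabla_y^iG_t(y,\xi)|\le L(1+|\xi|)\quad(1\le i\le4),\\
|G_t(y,\xi)-G_s(y,\xi)|\le L|t-s|^{1/2}(1+|y|+|\xi|).
\end{gather*}
For all $t$, we have $\int|y|\,d\pi_t\le L$, and every bounded $C^1$ function $\phi$ with bounded gradient satisfies
\begin{equation}\label{eq:poincare}
\|\phi-\pi_t\phi\|_{L^q(\pi_t)}\le L\|\nabla\phi\|_{L^q(\pi_t)} .
\end{equation}
\end{assumption}

\begin{remark}
For $p=2$, condition~\eqref{eq:poincare} is the Poincar\'e inequality. It holds for Gaussian measures and survives bounded changes of the log-density. Gaussian nominal laws satisfy the whole assumption, with $G$ affine, if their means and covariances are bounded and Lipschitz in time and the covariances are uniformly positive definite.
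\end{remark}

We record some consequences. Apply~\eqref{eq:poincare} to $\operatorname{sign}(\phi-c)|\phi-c|^{2/q}$, with $c$ chosen so that this function has mean zero. H\"older's inequality then gives the first bound below, and the first implies the second~\cite{gromov}:
\begin{equation}\label{eq:tails}
\operatorname{Var}_{\pi_t}\phi\le4L^2\,\pi_t|\nabla\phi|^2,\qquad\pi_t(|y|>u)\le Ce^{-u/C}.
\end{equation}
Let $\G_t\mu$ be the law of $(Y,G_t(Y,\xi))$ when $Y\sim\mu$, so that $\X_t^\star=\G_t\pi_t$. Using the same $\xi$ on both sides of a coupling shows that $\G_t$ is $C$-Lipschitz for $\W$ and for $\tW$.

\begin{assumption}[Baseline]\label{as:baseline}
For each integer $s\ge0$ there is a known feedback on $[s,s+1]$ such that, for every $F\in\mathfrak{F}$ and every starting state $X_s=x$,
\[
\sup_{s\le t\le s+1}\|X_t\|_p\le L(1+|x|),\qquad\|X_{s+1}\|_p\le\tfrac14|x|+L .
\]
\end{assumption}

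\begin{remark}
Changing the unit of time only changes $L$. Up to such a change, any feedback that guarantees $\|X_t\|_p\le Ae^{-\lambda(t-s)}|x|+A$ from every start is a baseline, however large $A$ is. The assumption is therefore necessary for a global certificate with exponential recovery. By Proposition~\ref{prop:virtual}, it holds when some Lipschitz choice $z=\varphi(y)$ makes $b$ dissipative. This covers a contracting drift with small unmatched uncertainty, as in~\cite{drac}, by taking $\varphi=0$. It also covers $b=z+\Lambda(t,y)$ with any Lipschitz bound on $\Lambda$.
\end{remark}

\subsection{Problem Statement}

Our benchmark is the \textbf{oracle radius}
\[
\rho^\star(F)=\inf\Big\{\sup_{t\ge0}\W\big(\Law(X_t),\X_t^\star\big):X\text{ is admissible for }F\Big\}.
\]
The input in this infimum may use the plant's coefficients at all past and future times. In particular, it may use the law of the state. No feedback can certify a smaller radius. We seek a single feedback, and radii $\rho(F)$, with the following properties for every $F\in\mathfrak{F}$.

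\medskip
\noindent\textbf{\emph{Condition 1:}} If $X_0\sim\X_0^\star$, then $\W(\X_t,\X_t^\star)\le\rho(F)$ for all $t\ge0$.

\noindent\textbf{\emph{Condition 2:}} If $\|X_0\|_p<\infty$, then the same bound holds after a known transient.

\noindent\textbf{\emph{Condition 3:}} For a prescribed tolerance $\epsilon$, the ratio $\rho(F)/(\rho^\star(F)+\epsilon)$ is at most polylogarithmic in $1/\epsilon$.

\section{CS-DRC Control: Design}\label{sec:design}

\subsection{Architecture and Definition}

The controller consists of a low-pass filter, a shaping law and a supervisor. The supervisor assigns one of two modes to each interval $[j,j+1]$. In \textbf{recovery mode}, the baseline is applied with a fresh seed. In \textbf{shaping mode}, with sampling times $t_i=iT_s$,
\begin{align}
d\xi_t&=-\omega\xi_t\,dt+\sqrt{2\omega}\,dB_t,&&\text{\emph{(Low-pass filter)}}\notag\\
U_t&=\frac{G_{t_i}(Y_{t_i},\xi_{t_i})-Z_{t_i}}{T_s},\qquad t\in[t_i,t_{i+1}).&&\text{\emph{(Shaping law)}}\label{eq:shaping}
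\end{align}
The Brownian motion $B$ is generated by the controller and is independent of $W$.

The interval $[0,1]$ is in shaping mode. At each integer $j\ge1$, the \textbf{supervisor} acts as follows.
\begin{itemize}
\item After a shaping interval, it switches to recovery if and only if there is an \textbf{alarm}. An alarm means that $|X_j|+|\xi_j|>R$, or that $j\ge D$ and $|Y_i|>R_0$ for all $i\in\{j-D+1,\dots,j\}$.
\item After a recovery interval, it switches to shaping if and only if $|X_j|\le R_0$. It then resets $\xi_j=0$.
\end{itemize}

If $X_0\sim\X_0^\star$, the controller draws $\xi_0$ from the conditional law of $\xi$ given $(Y,G_0(Y,\xi))=X_0$. Then $Y_0\sim\pi_0$, the vector $\xi_0$ is standard Gaussian and independent of $Y_0$, and $Z_0=G_0(Y_0,\xi_0)$. We call this the \textbf{nominal start}. For any other initial law, $\xi_0$ is an independent standard Gaussian vector.

The shaping input is constant between samples. Solving~\eqref{eq:plant} one interval at a time therefore gives a pathwise unique strong solution on $[0,\infty)$. We write $\mathcal{F}_t$ for the history up to time $t$.

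\subsection{CS-DRC Parameters}

Choose a tolerance $0<\epsilon\le e^{-2p}$ and let $\ell=\log(1/\epsilon)$. The supervisor's thresholds, the filter bandwidth and the sampling period are
\begin{equation}\label{eq:parameters}
R_0=4L+2,\quad D=\lceil c_1\ell\rceil,\quad R=(2L+2)(D+1),\quad\omega=\lceil\epsilon^{-c_2}\rceil,\quad T_s=\omega^{-2}.
\end{equation}
The constants $c_1,c_2\ge2$ depend only on $L$, $p$ and the dimensions. We fix $c_1$ in Lemma~\ref{lem:mixing}, and then $c_2$ in Lemma~\ref{lem:run}. The analysis uses time windows of length $N=4D+1$.

\section{CS-DRC Control: Analysis}\label{sec:analysis}

Fix $F\in\mathfrak{F}$. We first introduce a reference process and show that its distance from the nominal law limits every input. We then show that CS-DRC nearly reaches this limit. Section~\ref{sec:reference} uses only Assumptions~\ref{as:plant} and~\ref{as:nominal}.

\subsection{Performance Analysis: Reference Process}\label{sec:reference}

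\begin{definition}[Reference Process and Defect]
With $\xi$ standard Gaussian, let
\[
\bar b(t,y)=\E\,b\big(t,y,G_t(y,\xi)\big),\qquad\bar a(t,y)=\E\,a\big(t,y,G_t(y,\xi)\big),\qquad\bar\sigma=\bar a^{1/2}.
\]
The \textbf{reference process} solves $d\bar Y_t=\bar b(t,\bar Y_t)\,dt+\bar\sigma(t,\bar Y_t)\,d\bar W_t$, where $\bar W$ is a Brownian motion in $\R^k$. Its transition kernels are $P_{s,t}$, and $Q_j=P_{j,j+1}$. The \textbf{defect} of $F$ is
\[
\delta=\delta(F)=\sup_{0\le s\le t\le s+1}\W(\pi_sP_{s,t},\pi_t).
\]
\end{definition}

The defect is finite, although the reference process may be unstable. The first lemma says that $Y$ must follow the reference dynamics whenever the state has approximately the nominal conditional law, whatever input produced it.

\begin{lemma}\label{lem:comparison}
Let $s\le t\le s+2$, $r>0$ and $M\ge1$. Let $X$ be admissible on $[s,t]$, and put $\mu_u=\Law(Y_u)$. Suppose that $\|X_u\|_p\le M$ and $\W(\Law(X_u),\G_u\hat\mu_u)\le r$ for all $u\in[s,t]$, for some measurable family of laws $\hat\mu_u$. Then
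\[
\W(\mu_sP_{s,t},\mu_t)\le Cr\log(e+M/r).
\]
\end{lemma}

\begin{proof}
Set $\lambda=\log(e+M/r)$, $t'=t-(r/M)^2$, and $\Delta=\sup_{s\le u\le t}\W(\mu_uP_{u,t},\mu_t)<\infty$. For $u\ge t'$, both $Y$ and the reference process move by at most $CM\sqrt{t-u}\le Cr$ in $L^p$ during $[u,t]$. Hence
\begin{equation}\label{eq:short}
\W(\mu_uP_{u,t},\mu_t)\le Cr\qquad\text{for }u\in[s,t],\ u\ge t'.
\end{equation}

Now let $s\le s'<t'$, $\phi\in C_c^\infty(\R^k)$ and $\psi_u=P_{u,t}\phi$. It\^o's formula and the backward equation give
\begin{equation}\label{eq:duhamel}
(\mu_{t'}P_{t',t}-\mu_{s'}P_{s',t})\phi=\int_{s'}^{t'}\E\,\Psi_u(X_u)\,du,\qquad
\Psi_u=(b-\bar b)\cdot\nabla\psi_u+\tfrac12(a-\bar a):\nabla^2\psi_u .
\end{equation}
The input does not appear in this identity. Couple $X_u$ with $\hat X=(\hat Y,G_u(\hat Y,\xi))\sim\G_u\hat\mu_u$ so that $\|X_u-\hat X\|_p\le r$. Since $\xi$ is independent of $\hat Y$, we have $\E\,\Psi_u(\hat X)=0$.

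The functions $b-\bar b$ and $a-\bar a$ are $C$-Lipschitz, and the second is bounded. The first has size at most $C(1+|\xi|)$ at $\hat X$, because $G$ is Lipschitz in $\xi$. Choose $1\le A\le C\sqrt\lambda$ with $\|(1+|\xi|)1_{|\xi|>A}\|_p\le r$. Writing $Y^\vartheta=\vartheta Y_u+(1-\vartheta)\hat Y$, we obtain
\begin{align*}
|\Psi_u(X_u)-\Psi_u(\hat X)|\le{}&C|X_u-\hat X|\Big[(|\nabla\psi_u|+|\nabla^2\psi_u|)(Y_u)+\int_0^1(A|\nabla^2\psi_u|+|\nabla^3\psi_u|)(Y^\vartheta)\,d\vartheta\Big]\\
&+C(1+|\xi|)1_{|\xi|>A}\big(|\nabla\psi_u(Y_u)|+|\nabla\psi_u(\hat Y)|\big).
\end{align*}
Let $\eta_u$ be the equal mixture of the laws of $Y_u$, of $\hat Y$, and of $Y^\vartheta$ with $\vartheta$ uniform on $[0,1]$. Then $\W(\eta_u,\mu_u)\le r$. H\"older's inequality and Lemma~\ref{lem:regularity}(b) give
\[
|\E\,\Psi_u(X_u)|\le Cr\,w(u)\,\|\nabla\phi\|_{L^q(\eta_uP_{u,t})},\qquad w(u)=\sqrt{\frac{\lambda}{t-u}}+\frac1{t-u}.
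\]

We have $\int_{s'}^{t'}w\le C\lambda$. Let $\eta$ be the average of the laws $\eta_uP_{u,t}$ over $[s',t']$, with weight proportional to $w$. It does not depend on $\phi$. By Jensen's inequality, the left side of~\eqref{eq:duhamel} is at most $Cr\lambda\|\nabla\phi\|_{L^q(\eta)}$ in absolute value. By convexity and Lemma~\ref{lem:regularity}(a), $\W(\eta,\mu_t)\le\Delta+Cr$. Lemma~\ref{lem:flux}(a) and~\eqref{eq:short} now yield
\[
\W(\mu_{s'}P_{s',t},\mu_t)\le Cr\lambda+\tfrac18\big[(\Delta+Cr)+(2\Delta+Cr)\big].
\]
Together with~\eqref{eq:short}, this gives $\Delta\le Cr\lambda+\frac38\Delta$, and the claim follows.
\end{proof}

We obtain a limit on all inputs. Below, expressions of the form $r\log^i(e+1/r)$ are read as $0$ at $r=0$.

\begin{proposition}\label{prop:converse}
The defect satisfies $\delta(F)\le C\rho^\star(F)\log\big(e+1/\rho^\star(F)\big)$.
\end{proposition}

\begin{proof}
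For $r>\rho^\star(F)$, take an admissible process that stays within distance $r$ of the nominal law. Lemma~\ref{lem:comparison} applies with $\hat\mu_u=\pi_u$ and $M=C+r$. Since $\W(\mu_u,\pi_u)\le r$, Lemma~\ref{lem:regularity}(a) gives $\delta\le Cr\log(e+1/r)$. Let $r\downarrow\rho^\star(F)$.
\end{proof}

The next lemma takes the place of contraction. A reference process with a small defect inherits stability from the nominal \emph{law}, over logarithmic times and outside an event of small probability. From now on, set
\[
\beta=\ell(\delta+\epsilon).
\]

\begin{lemma}\label{lem:mixing}
Start the reference process either at an integer $s\ge1$ from a point with $|y|\le R_0$, or at $s=0$ from $\pi_0$. If $c_1$ is large enough, the following hold.
\begin{itemize}
\item[(a)] $\tW(\Law(\bar Y_j),\pi_j)\le C\beta$ for all integers $j\in[s+D,s+N]$. In the second case this holds for all integers $j\in[0,N]$.
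\item[(b)] Outside an event of probability at most $C\beta^p$, we have $|\bar Y_j|\le D$ for all integers $j\in(s,s+N]$, and any $D$ consecutive such integers include one with $|\bar Y_j|\le R_0-1$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Warm start.} Put $\nu_j=\pi_{j-1}Q_{j-1}$ for $j>s$, except that $\nu_{s+1}=\pi_{s-1}P_{s-1,s+1}$ in the first case. Then $\W(\nu_j,\pi_j)\le C\delta$. Markov's inequality gives $\pi_t(O)\le1/4$ for $O=\{|y|>R_0-2\}$. Integrating Lemma~\ref{lem:regularity}(d) against $\pi_{s-1}$ shows that $\Law(\bar Y_{s+1})\le M\nu_{s+1}$ with $1\le M\le C$. In the second case the two laws are equal.

\emph{A corrected chain.} Let $K_j$ be the kernel of an optimal coupling from $\nu_j$ to $\pi_j$. We define two laws $\mathbb{A}$ and $\mathbb{B}$ for a sequence $(y_j,y_j')$, $s<j\le s+N$. Under both, $y_{s+1}\sim\Law(\bar Y_{s+1})$, and $y_j'$ is drawn from $K_j(y_j,\cdot)$. The next point $y_{j+1}$ is drawn from $Q_j(y_j,\cdot)$ under $\mathbb{A}$, and from $Q_j(y_j',\cdot)$ under $\mathbb{B}$.

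Under $\mathbb{A}$, the sequence $(y_j)$ is the sampled reference process. Under $\mathbb{B}$, induction gives $\Law(y_j)\le M\nu_j$ and $\Law(y_j')\le M\pi_j$. Consequently
\begin{equation}\label{eq:correction}
\E_{\mathbb{B}}|y_j-y_j'|^p\le C\delta^p .
\end{equation}
Pass from $\mathbb{A}$ to $\mathbb{B}$ by replacing one transition at a time, earliest first. The two laws involved in replacing transition $j$ agree with $\mathbb{B}$ up to $(y_j,y_j')$, and they use the same kernels after $y_{j+1}$. By Lemma~\ref{lem:regularity}(c), the $p$-th power of their Hellinger distance is
\[
\E_{\mathbb{B}}\,\Hel\big(Q_j(y_j,\cdot),Q_j(y_j',\cdot)\big)^p\le C\delta^p .
\]
The triangle inequality gives
\begin{equation}\label{eq:AB}
\Hel(\mathbb{A},\mathbb{B})\le CN\delta .
\end{equation}

\emph{Mixing of the corrected chain.} Under $\mathbb{B}$, the sequence $(y_j')$ is Markov with kernels $S_j=Q_jK_{j+1}$, and $\pi_jS_j=\pi_{j+1}$ exactly. For bounded $\phi$, inequality~\eqref{eq:tails}, Lemma~\ref{lem:regularity}(c) and Jensen's inequality give
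\[
\operatorname{Var}_{\pi_j}(S_j\phi)\le C\pi_j\big[S_j(\phi^2)-(S_j\phi)^2\big]=C\big[\operatorname{Var}_{\pi_{j+1}}\phi-\operatorname{Var}_{\pi_j}(S_j\phi)\big].
\]
Thus $\operatorname{Var}_{\pi_j}(S_j\phi)\le\gamma^2\operatorname{Var}_{\pi_{j+1}}\phi$, where $\gamma^2=C/(1+C)<1$. Let $f_j$ be the density of $y_j'$ with respect to $\pi_j$. By duality,
\begin{equation}\label{eq:mixed}
\Hel(f_j\pi_j,\pi_j)^p\le\pi_j|f_j-1|\le M\gamma^{j-s-1}.
\end{equation}
In the second case $f_j=1$ for every $j$.

If $\phi$ vanishes outside $O$, then $(\pi_{j+1}\phi)^2\le\frac14\pi_{j+1}(\phi^2)$. The variance bound then gives $\|S_j\phi\|_{L^2(\pi_j)}\le\gamma_1\|\phi\|_{L^2(\pi_{j+1})}$, with $\gamma_1^2=(1+\gamma^2)/2<1$. By iteration, $y'$ lies in $O$ at $D$ given consecutive times with $\mathbb{B}$-probability at most $M\gamma_1^{D-1}$.

\emph{Conclusion.} None of the constants so far depends on $c_1$. Using~\eqref{eq:tails}, fix $c_1$ so that $M\gamma_1^{D-1}$ and $M\pi_t(|y|>D-1)$ are at most $\epsilon^p$. Then $N\le C\ell$.

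The property in (b) can fail only if some $|y_j-y_j'|>1$, or some $|y_j'|>D-1$, or $y'$ spends $D$ consecutive times in $O$. This has $\mathbb{B}$-probability at most $CN(\delta^p+\epsilon^p)$. Now~\eqref{eq:hel} and~\eqref{eq:AB} prove (b).

For (a), relations~\eqref{eq:hel}, \eqref{eq:correction} and~\eqref{eq:AB} give $\E_{\mathbb{A}}(|y_j-y_j'|\wedge1)^p\le C\beta^p$. By~\eqref{eq:AB} and~\eqref{eq:mixed}, the $\mathbb{A}$-law of $y_j'$ is within $C\beta$ of $\pi_j$ in $\Hel$. Lemma~\ref{lem:flux}(b) converts this to $\tW$ and completes the proof.
\end{proof}

\subsection{Performance Analysis: True (Uncertain) Process}

We begin with the accuracy of the shaping law over a short time.

\begin{lemma}\label{lem:shaping}
Let shaping run on $[s,s+2]$, where $s$ is an integer, from a deterministic pair $(X_s,\xi_s)$. Put $\Gamma=1+|X_s|+|\xi_s|$. If $\omega\ge C$, then
\begin{align}
\|X_t\|_\kappa+\|\xi_t\|_\kappa&\le C(\Gamma+\sqrt\kappa),&&t\in[s,s+2],\ 2\le\kappa\le\omega,\label{eq:moments}\\
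\|Z_t-G_t(Y_t,\xi_t)\|_p&\le C\Gamma^2\omega^{-1/2},&&t\in[s+T_s,s+2],\label{eq:tracking}\\
\W\big(\Law(X_t),\G_tP_{s,t}(Y_s,\cdot)\big)&\le C\Gamma^2\omega^{-1/5},&&t\in[s+\omega^{-1/2},s+2].\label{eq:averaging}
\end{align}
The constant in~\eqref{eq:moments} does not depend on $\kappa$. From the nominal start, $\W(\Law(X_t),\G_t(\pi_0P_{0,t}))\le C\omega^{-1/5}$ for all $t\in[0,2]$.
\end{lemma}

\begin{proof}
The proof is in Appendix~\ref{app:true}.
\end{proof}

Call an integer $s\ge1$ an \textbf{anchor} if $[s,s+1]$ is in shaping mode and $|Y_s|\le R_0$. Every return from recovery occurs at an anchor. Every shaping interval $[j,j+1]$ with $j\ge1$ starts with $|X_j|+|\xi_j|\le R$. After an anchor $s$, the alarms do not depend on data before $s$. Statements ``from an anchor $s$'' are conditional on $\mathcal{F}_s$.

\begin{lemma}\label{lem:run}
Start from an anchor $s$, or from the nominal start at $s=0$. Let $X^\circ$ be the process obtained by shaping throughout $[s,s+N]$, ignoring alarms. If $c_2$ is large enough, the probability of an alarm in $(s,s+N]$ is at most $C\beta^p$. Moreover,
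\[
\tW(\Law(X_t^\circ),\X_t^\star)\le C\beta
\]
for $t\in[s+D+1,s+N]$, and for all $t\in[0,N]$ from the nominal start.
\end{lemma}

\begin{proof}
We omit the superscript. Put $\Gamma_j=1+|X_j|+|\xi_j|$. Iterating~\eqref{eq:moments} gives $\|\Gamma_j\|_{2p}\le C^NR$ on the window.

Construct a sampled reference process with $\bar Y_s=Y_s$ as follows. Given the past of both processes up to time $j$, couple the conditional law of $Y_{j+1}$ optimally with $Q_j(\bar Y_j,\cdot)$, and draw $\bar Y_{j+1}$ from this coupling given $Y_{j+1}$. By~\eqref{eq:averaging} and Lemma~\ref{lem:regularity}(a),
\[
\|Y_{j+1}-\bar Y_{j+1}\|_p\le C\|Y_j-\bar Y_j\|_p+C\omega^{-1/5}\|\Gamma_j\|_{2p}^2 .
\]
These errors are therefore at most $C^NR^2\omega^{-1/5}$. So are the $L^p$ norms of the right sides of~\eqref{eq:tracking} and~\eqref{eq:averaging} with $\Gamma=\Gamma_j$. Since $C^NR^2\le\epsilon^{-C}$, we can fix $c_2$ so that all these quantities are at most $\epsilon$.

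For $j>s$, the vector $\xi_j$ is Gaussian, with mean of size at most $Re^{-\omega}\le1$ and covariance at most $I$. Hence, outside an event of probability at most $CN\epsilon^p$, all integers $j\in(s,s+N]$ satisfy
\[
|Y_j-\bar Y_j|\le1,\qquad|Z_j-G_j(Y_j,\xi_j)|\le1,\qquad|\xi_j|\le D .
\]
Suppose that the property in Lemma~\ref{lem:mixing}(b) also holds. Then
\[
|X_j|+|\xi_j|\le(D+1)+L(2D+2)+1+D=R,
\]
and among any $D$ consecutive such integers one has $|Y_j|\le R_0$. There is thus no alarm.

For the last claim, take $j=\lfloor t\rfloor-1$. By~\eqref{eq:averaging} and convexity, $\Law(X_t)$ is within $\epsilon$ of $\G_t(\Law(Y_j)P_{j,t})$ in $\W$. Lemma~\ref{lem:mixing}(a) gives $\tW(\Law(Y_j),\pi_j)\le C\beta$. The maps $P_{j,t}$ and $\G_t$ are $C$-Lipschitz for $\tW$, and $\W(\pi_jP_{j,t},\pi_t)\le C\delta$. This proves the claim, except for $t<1$ from the nominal start. That case follows from the last statement of Lemma~\ref{lem:shaping}.
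\end{proof}

We now restore the supervisor and remove the truncation from the metric.

\begin{lemma}\label{lem:anchor}
For integers $j\ge1$ and times $t\ge j$, the closed loop satisfies
\begin{equation}\label{eq:lyapunov}
\E\big[|X_t|^p\mid\mathcal{F}_j\big]\le C\big(R^p+2^{-p(t-j)}|X_j|^p\big).
\end{equation}
For the starts and times in Lemma~\ref{lem:run}, it also satisfies $\W(\Law(X_t),\X_t^\star)\le C\ell\beta$.
\end{lemma}

\begin{proof}
In either mode, $\E[|X_{j+1}|^p\mid\mathcal{F}_j]\le2^{-p}|X_j|^p+CR^p$. This follows from~\eqref{eq:moments} in shaping mode and from Assumption~\ref{as:baseline} in recovery mode. Iterating, and using the same two sources on the last partial interval, proves~\eqref{eq:lyapunov}.

Let $\tau$ be the first alarm after $s$, so that $X=X^\circ$ up to time $\tau$. Couple $X_t^\circ$ optimally for $\tW$ with a variable $X^\star\sim\X_t^\star$. By Lemma~\ref{lem:run}, the event
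\[
\mathcal{B}=\{\tau\le t\}\cup\{|X_t^\circ-X^\star|>1\}
\]
has probability at most $C\beta^p$, and $\E[|X_t-X^\star|^p;\mathcal{B}^c]\le C\beta^p$.

Since $\beta\ge\epsilon$, we have $\beta^{-p^2/\ell}\le e^{p^2}$. H\"older's inequality shows that every variable $V$ with $\|V\|_\ell\le C\ell$ satisfies
\begin{equation}\label{eq:holder}
\E[|V|^p;\mathcal{B}]\le\|V\|_\ell^p\,\Prob(\mathcal{B})^{1-p/\ell}\le C\ell^p\beta^p .
\end{equation}
This applies to $X^\star$ by~\eqref{eq:tails}. It also applies to $X_{t\wedge\tau}$. Indeed, $t\wedge\tau$ takes at most $N+1$ values, each lying in a closed shaping interval. Applying~\eqref{eq:moments} with $\kappa=\ell$ at the start of each such interval gives $\E|X_{t\wedge\tau}|^\ell\le(N+1)(C\ell)^\ell$. For the first interval of the nominal start, we use $\|\Gamma\|_\ell\le C\ell$ here.

Finally,~\eqref{eq:lyapunov} gives $\E[|X_t|^p;\tau\le t]\le C\,\E[R^p+|X_\tau|^p;\tau\le t]$. With~\eqref{eq:holder}, we obtain $\E[|X_t-X^\star|^p;\mathcal{B}]\le C\ell^p\beta^p$.
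\end{proof}

The main result follows because the closed loop has, with high probability, a recent anchor.

\begin{theorem}\label{thm:main}
Let $p\ge2$, let Assumptions~\ref{as:plant}--\ref{as:baseline} hold, and let $0<\epsilon\le e^{-2p}$. There are constants $C,C'$, depending only on $L$, $p$ and the dimensions, such that CS-DRC with parameters~\eqref{eq:parameters} satisfies, for every $F\in\mathfrak{F}$,
\begin{equation}\label{eq:main}
\W(\X_t,\X_t^\star)\le C\log^2(1/\epsilon)\,\big(\delta(F)+\epsilon\big)\le C'\log^3(1/\epsilon)\,\big(\rho^\star(F)+\epsilon\big)
\end{equation}
in each of the following cases:
\begin{itemize}
\item[(a)] \emph{(Uniform bound)} $X_0\sim\X_0^\star$ and $t\ge0$;
\item[(b)] \emph{(Ultimate bound)} $\|X_0\|_p<\infty$ and $t\ge N+\log_2(2+\|X_0\|_p)$, where $N\le C\log(1/\epsilon)$.
\end{itemize}
Moreover, the oracle radius and the defect of every $F\in\mathfrak{F}$ satisfy
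\begin{equation}\label{eq:twosided}
\delta\le C\rho^\star\log(e+1/\rho^\star),\qquad\rho^\star\le C\delta\log^2(e+1/\delta).
\end{equation}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:anchor} covers case (a) for $t\le N$. In the remaining cases, put $j_0=\lfloor t\rfloor-4D\ge1$ and $j_1=j_0+2D+1$. By~\eqref{eq:moments}, $\|X_1\|_p\le C(1+\|X_0\|_p)$. Hence~\eqref{eq:lyapunov} gives $\E|X_j|^p\le CR^p$ for all $j\ge j_0$.

Let $\mathcal{N}$ be the event that $[j_0,j_1]$ contains no anchor. On this event, the interval that starts at $j_0+D$ is in recovery mode. Otherwise, since recovery ends only at an anchor, all intervals starting at $j_0,\dots,j_0+D$ would be in shaping mode. They would all start with $|Y_j|>R_0$, which forces an alarm at $j_0+D$.

Thus, on $\mathcal{N}$, recovery continues through time $j_1$, and $|X_j|>R_0$ for $j_0+D<j\le j_1$. From such a state, Assumption~\ref{as:baseline} reduces the $p$-th moment by a factor of at least $2^p$. Applying this $D$ times gives
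\[
\Prob(\mathcal{N})\le\E[|X_{j_1}|^p;\mathcal{N}]\le2^{-pD}\,\E|X_{j_0+D+1}|^p\le CR^p\epsilon^p\le C\beta^p .
\]
By~\eqref{eq:lyapunov} at time $j_1$, we get $\E[1+|X_t|^p;\mathcal{N}]\le C\ell^p\beta^p$.

Outside $\mathcal{N}$, let $s$ be the first anchor in $[j_0,j_1]$. Then $D+1\le t-s\le N$. By Lemma~\ref{lem:anchor}, the law of $X_t$ given $\mathcal{F}_s$ is within $C\ell\beta$ of $\X_t^\star$. Use the corresponding couplings outside $\mathcal{N}$, and an independent coupling on $\mathcal{N}$. This gives $\W(\X_t,\X_t^\star)\le C\ell\beta$, which is the first inequality in~\eqref{eq:main}.

Proposition~\ref{prop:converse} is the first inequality in~\eqref{eq:twosided}. Since $r\log(e+1/r)$ is increasing, it implies $\delta\le C\ell(\rho^\star+\epsilon)$, and so the second inequality in~\eqref{eq:main}. Finally, the closed loop is admissible. Case (a) with $\epsilon=\min\{\delta,e^{-2p}\}$, or with $\epsilon\downarrow0$ if $\delta=0$, gives the second inequality in~\eqref{eq:twosided}.
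\end{proof}

When the nominal law comes from a model, the defect can be expressed through the model error.

\begin{corollary}\label{cor:matching}
In addition to Assumptions~\ref{as:plant}--\ref{as:baseline}, suppose that $\X_t^\star$ is the law of a solution $X_t^\star=(Y_t^\star,Z_t^\star)$ of a plant $F^\star$ with $U=0$, and that $F^\star$ satisfies the bounds of Assumption~\ref{as:plant}. For $F\in\mathfrak{F}$, define the unmatched errors $\Lambda_t^b=(b-b^\star)(t,X_t^\star)$ and $\Lambda_t^a=(a-a^\star)(t,X_t^\star)$.
\begin{itemize}
\item[(a)] The defect in~\eqref{eq:main} satisfies
\[
\delta(F)\le C\sup_{t\ge0}\Big(\big\|\E[\Lambda_t^b\mid Y_t^\star]\big\|_p+\big\|\E[\Lambda_t^a\mid Y_t^\star]\big\|_p\Big).
\]
\item[(b)] We have $\rho^\star(F)=0$ if and only if
\begin{equation}\label{eq:matching}
\E\big[\Lambda_t^b\cdot\nabla\phi(Y_t^\star)+\tfrac12\Lambda_t^a:\nabla^2\phi(Y_t^\star)\big]=0\qquad\text{for all }t\ge0,\ \phi\in C_c^\infty(\R^k).
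\end{equation}
In that case CS-DRC has radius at most $C\epsilon\log^2(1/\epsilon)$.
\end{itemize}
\end{corollary}

\begin{proof}
(a) Since $\rho^\star(F^\star)=0$, Proposition~\ref{prop:converse} gives $\delta(F^\star)=0$. The reference process $\bar Y^\star$ of $F^\star$, started from $\pi_s$, therefore has law $\pi_u$ at each time $u\ge s$. Run the reference process of $F$ from the same point with the same Brownian motion. The differences $\bar b-\bar b^\star$ and $\bar a-\bar a^\star$, evaluated at $(u,\bar Y_u^\star)$, have the laws of the two conditional expectations in (a). The matrix square root is Lipschitz on $\{a\succeq L^{-1}I\}$. The Burkholder--Davis--Gundy and Gronwall inequalities now give the bound.

(b) Let $\mathcal{E}_t(\phi)$ be the left side of~\eqref{eq:matching}. Apply It\^o's formula to $P_{u,t}\phi(Y_u^\star)$. Since $\bar b$ and $\bar a$ are the conditional expectations of $b$ and $a$ given $Y_u^\star$, we obtain
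\[
\pi_sP_{s,t}\phi-\pi_t\phi=\int_s^t\mathcal{E}_u(P_{u,t}\phi)\,du .
\]
If~\eqref{eq:matching} holds, then cutting off and mollifying extends it to $C_b^2$, so $\delta=0$. Conversely, if $\delta=0$, divide by $t-s$ and let $t\downarrow s$. Dominated convergence gives $\mathcal{E}_s(\phi)=0$. By~\eqref{eq:twosided}, $\delta=0$ is equivalent to $\rho^\star=0$.
\end{proof}

\subsection{Discussion}

\underline{\emph{Certificates from In-Distribution Error:}} By Jensen's inequality, Corollary~\ref{cor:matching}(a) bounds the defect by the $L^p$ error of the unmatched part of the model under the nominal law. This is the kind of quantity that validation data estimate. Away from the nominal law, the model may be wrong in any way that Assumptions~\ref{as:plant} and~\ref{as:baseline} allow, and its errors do not accumulate with the horizon.

\medskip
\noindent\underline{\emph{Matching in Distribution:}} Condition~\eqref{eq:matching} holds for all matched uncertainties. It also holds for every unmatched uncertainty whose conditional mean given $Y_t^\star$ vanishes. For example, take $\X_t^\star=\mathcal{N}(0,I_2)$ and
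\[
dY=\big(-Y-Z+\theta(t)Z\big)\,dt+\sqrt2\,dW^1,\qquad dZ=(U+Y-Z)\,dt+\sqrt2\,dW^2,
\]
with nominal value $\theta=0$. The small-gain condition of~\cite{drac} requires $\sup|\theta|<1$. For constant $\theta>2$ the uncontrolled system is unstable, and there is no matched uncertainty to cancel. Yet $\E[\theta Z^\star\mid Y^\star]=0$, and Proposition~\ref{prop:virtual} supplies a baseline with $\varphi=0$. For any bound $\Theta$, one controller therefore achieves a prescribed, arbitrarily small radius for all continuous $\theta$ with $|\theta|\le\Theta$.

\medskip
\noindent\underline{\emph{The Price of Not Knowing the Plant:}} Theorem~\ref{thm:main} cannot hold with a constant factor, and it depends on the noise. Both statements below are proved in Appendix~\ref{app:limits}, with $X_0\sim\X_0^\star$.

\begin{proposition}\label{prop:log}
For each $p\ge2$ there are a class and a nominal law satisfying Assumptions~\ref{as:plant}--\ref{as:baseline}, and a constant $c>0$, with the following property. For every small $\epsilon$ and every feedback, some plant in the class has
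\[
\rho^\star\le\epsilon\qquad\text{and}\qquad\sup_{t\ge0}\W(\X_t,\X_t^\star)\ge c\,\epsilon\log^{1-1/p}(1/\epsilon).
\]
\end{proposition}

\begin{proposition}\label{prop:noise}
There are a class of noiseless plants and a nominal law that satisfy Assumptions~\ref{as:plant}--\ref{as:baseline}, apart from the lower bound on $a$, with the following property. For every $\epsilon>0$ and every feedback, some plant in the class has $\rho^\star\le\epsilon$ and $\sup_t\W(\X_t,\X_t^\star)\ge1/2$.
\end{proposition}

\noindent\underline{\emph{Scope:}} As in~\cite{drac}, the certificate concerns the law at each time. It does not concern the law of the whole path, and the shaping law makes $Z$ fluctuate much faster than a nominal trajectory would. Neither our controller nor the oracle is charged for input energy. The constants include a Harnack constant and may be very large. Mechanical systems whose noise enters only through the actuated coordinates are not covered.

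\section{Conclusion}

For smooth systems with bounded nondegenerate noise in the unactuated directions, a regular nominal law and a common stabilizer, the least ambiguity radius equals the defect up to logarithmic factors. A single feedback attains this radius to the same accuracy, plus any prescribed tolerance, without identifying the plant. The worst-case price of not knowing the plant lies between $\log^{1-1/p}(1/\epsilon)$ and $\log^3(1/\epsilon)$. Its exact order remains open, as does the least radius under a bound on the input.

\appendix
\section*{Appendices}

\section{Technical Results}\label{app:technical}

\begin{lemma}\label{lem:regularity}
Let $0\le s<t\le s+2$.
\begin{itemize}
\item[(a)] The map $\mu\mapsto\mu P_{s,t}$ is $C$-Lipschitz for $\W$ and for $\tW$.
\item[(b)] For $\phi\in C_c^\infty$ and $i=1,2,3$, we have $|\nabla^iP_{s,t}\phi|\le C(t-s)^{-(i-1)/2}(P_{s,t}|\nabla\phi|^q)^{1/q}$.
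\item[(c)] For bounded Borel $\phi$, the function $Q_j\phi$ is $C^1$ and $|\nabla Q_j\phi|^2\le C\big[Q_j(\phi^2)-(Q_j\phi)^2\big]$. Also, $\Hel(Q_j(y,\cdot),Q_j(y',\cdot))\le C|y-y'|$.
\item[(d)] For $j\ge1$ and $|y|,|y'|\le R_0$, we have $Q_j(y,\cdot)\le CP_{j-1,j+1}(y',\cdot)$.
\end{itemize}
\end{lemma}

\begin{proof}
The functions $\bar b$ and $\bar\sigma$ have spatial derivatives of orders one to four bounded by $C$, and $L^{-1}I\preceq\bar a\preceq LI$. Let $\bar Y_u$ be the solution started from $y$ at time $s$. It is three times differentiable in $y$, with derivatives bounded in every $L^\kappa$. For $\phi\in C_c^\infty$, the function $\psi_u=P_{u,t}\phi$ is a classical solution of the backward equation~\cite{kunita}.

(a) Drive two solutions with the same Brownian motion.

(b) The case $i=1$ follows from the chain rule and H\"older's inequality. Suppose the claim holds up to order $i\le2$. Let $\partial$ be a derivative of order $i$ in $y$, let $v$ be a unit vector, and put $t'=(s+t)/2$. Define
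\[
M_u=\partial[\psi_u(\bar Y_u)],\qquad J=\frac1{t'-s}\int_s^{t'}\big(\bar\sigma^{-1}\partial_v\bar Y_u\big)\cdot d\bar W_u .
\]
Then $\E J=0$ and $\|J\|_{2p}\le C(t-s)^{-1/2}$. Since $dM_u=\partial[(\nabla\psi_u^\top\bar\sigma)(\bar Y_u)]\,d\bar W_u$, It\^o's isometry gives
\[
\E[M_{t'}J]=\frac1{t'-s}\int_s^{t'}\E\Big[\partial\big[(\nabla\psi_u^\top\bar\sigma)(\bar Y_u)\big]\,\bar\sigma^{-1}\partial_v\bar Y_u\Big]\,du .
\]
The expression under the last expectation contains the same $\nabla^{i+1}\psi_u$ term as $\partial_vM_u$, and $\E\,\partial_vM_u=\partial_v\partial\psi_s(y)$. The remaining terms, and $M_{t'}$ itself, are sums of $\nabla^l\psi_u(\bar Y_u)$ with $1\le l\le i$, multiplied by factors bounded in every $L^\kappa$. H\"older's inequality therefore gives
\[
|\partial_v\partial\psi_s(y)|\le C(t-s)^{-1/2}\sup_{s\le u\le t'}\sum_{l=1}^i\|\nabla^l\psi_u(\bar Y_u)\|_q .
\]
Apply the induction hypothesis on $[u,t]$, using $t-u\ge(t-s)/2$ and $P_{s,u}P_{u,t}=P_{s,t}$.

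(c) Take $s=j$ and $t=j+1$. The Bismut--Elworthy--Li formula~\cite{elworthy} states that $Q_j\phi$ is $C^1$, with $\partial_vQ_j\phi(y)=\E[\phi(\bar Y_t)J]$, for bounded Borel $\phi$. Subtracting the mean and applying the Cauchy--Schwarz inequality gives the first claim.

For a finite partition $(A_l)$ of $\R^k$, put $m_l(y)=Q_j(y,A_l)$. H\"older's inequality gives $|\partial_vm_l|^p\le m_l^{p-1}\E[|J|^p;\bar Y_t\in A_l]$. Hence $\sum_l|\partial_v(m_l+\alpha)^{1/p}|^p\le\E|J|^p\le C$ for every $\alpha>0$. Integrate along the segment from $y$ to $y'$, let $\alpha\downarrow0$, and take the supremum over partitions.

(d) Freeze the coefficients at their time-zero values for negative times. For $0\le\phi\in C_c^\infty$, the function $\psi(u,y)=P_{u,j+1}\phi(y)$ is a nonnegative solution of the backward equation on $(j-2,j+1)\times\{|y|<2R_0\}$. On this cylinder, the equation is uniformly parabolic and its coefficients are bounded by $C$. The parabolic Harnack inequality~\cite{krylov} gives
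\[
\sup_{|y|\le R_0}\psi(j,y)\le C\inf_{|y'|\le R_0}\psi(j-1,y').
\]
Since $\phi$ is arbitrary, the claim follows.
\end{proof}

\begin{lemma}\label{lem:flux}
\leavevmode
\begin{itemize}
\item[(a)] Let $\mu,\nu,\eta$ be laws with finite $p$-th moments. If $|\mu\phi-\nu\phi|\le V\|\nabla\phi\|_{L^q(\eta)}$ for all $\phi\in C_c^\infty$, then
\[
\W(\mu,\nu)\le8^{p-1}V+\tfrac18\big[\W(\eta,\mu)+\W(\eta,\nu)\big].
\]
\item[(b)] For every law $\mu$ and every $t$, we have $\tW(\mu,\pi_t)\le C\,\Hel(\mu,\pi_t)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By the Hahn--Banach theorem, there is a vector field $v$ with $\|v\|_{L^p(\eta)}\le V$ and $\mu\phi-\nu\phi=\eta(v\cdot\nabla\phi)$. Let $\theta=8^{-p}$, and consider the curve
\[
m_\tau=(1-\theta)\big[(1-\tau)\nu+\tau\mu\big]+\theta\eta,\qquad0\le\tau\le1 .
\]
It solves the continuity equation with velocity $v_\tau=(1-\theta)v\,d\eta/dm_\tau$. Since $d\eta/dm_\tau\le1/\theta$, we have $\|v_\tau\|_{L^p(m_\tau)}\le\theta^{-1/q}V=8^{p-1}V$. A weakly continuous solution of the continuity equation satisfies $\W(m_0,m_1)\le\int_0^1\|v_\tau\|_{L^p(m_\tau)}\,d\tau$~\cite[Thm.~8.3.1]{ags}. By convexity, $\W(m_0,\nu)\le\frac18\W(\eta,\nu)$ and $\W(m_1,\mu)\le\frac18\W(\eta,\mu)$. Add the three bounds.

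(b) Write $\pi=\pi_t$ and $\Hel=\Hel(\mu,\pi)$. Let $f$ be the density of the part of $\mu$ that is absolutely continuous with respect to $\pi$. Put $f'=f\wedge2$ and $\alpha=1-\pi f'$. We have $|f'-1|\le C|f^{1/p}-1|$ and $f-f'\le C|f^{1/p}-1|^p$, and the singular part of $\mu$ has mass at most $\Hel^p$. Therefore $\|f'-1\|_{L^p(\pi)}\le C\Hel$ and $\alpha\le C\Hel^p$.

The law $\mu'=(f'+\alpha)\pi$ shares mass $1-\alpha$ with $\mu$, so $\tW(\mu,\mu')\le C\Hel$. By~\eqref{eq:poincare},
\[
|\mu'\phi-\pi\phi|=\big|\pi[(f'-1)(\phi-\pi\phi)]\big|\le C\Hel\,\|\nabla\phi\|_{L^q(\pi)} .
\]
Part (a), with $\eta=\nu=\pi$, gives $\W(\mu',\pi)\le C\Hel$.
\end{proof}

\section{True (Uncertain) Process}\label{app:true}

\begin{proof}[Proof of Lemma~\ref{lem:shaping}]
Put $\zeta_i=G_{t_i}(Y_{t_i},\xi_{t_i})$. For $t=t_i+\vartheta T_s$ with $0\le\vartheta\le1$, the law~\eqref{eq:shaping} gives
\begin{equation}\label{eq:deadbeat}
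Z_t=(1-\vartheta)Z_{t_i}+\vartheta\zeta_i+E_{i,t},\qquad E_{i,t}=\int_{t_i}^tb^\parallel\,du+\int_{t_i}^t\sigma^\parallel\,dW_u .
\end{equation}
In particular, $Z_{t_{i+1}}=\zeta_i+E_{i,t_{i+1}}$.

\emph{Moments.} Let $M(t)=\sup_{s\le u\le t}\|X_u\|_\kappa$, which is finite by induction over the samples. The Burkholder--Davis--Gundy inequality holds in $L^\kappa$ with constant $C\sqrt\kappa$~\cite{carlen}. Hence
\[
\|E_{i,t}\|_\kappa\le C\sqrt{\kappa T_s}\,(1+M(t))\le C\omega^{-1/2}(1+M(t)).
\]
Also $\|\xi_t\|_\kappa\le|\xi_s|+C\sqrt\kappa$. For large $\omega$, the error terms in~\eqref{eq:deadbeat} can be absorbed, and the growth bound on $G$ gives
\[
M(t)\le C\Big(\Gamma+\sqrt\kappa+\sup_{s\le u\le t}\|Y_u\|_\kappa\Big).
\]
Since $\sigma$ is bounded, $\|Y_t\|_\kappa\le C(\Gamma+\sqrt\kappa)+C\int_s^tM(u)\,du$. Gronwall's inequality proves~\eqref{eq:moments}.

\emph{Tracking.} For $t\ge s+T_s$, relation~\eqref{eq:deadbeat} puts $Z_t$ within $C\Gamma\sqrt{T_s}$ in $L^p$ of a convex combination of $\zeta_{i-1}$ and $\zeta_i$. For $t-2T_s\le u\le t$,
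\[
\|Y_t-Y_u\|_{2p}\le C\Gamma\sqrt{T_s},\qquad\|\xi_t-\xi_u\|_p\le C\Gamma\sqrt{\omega T_s}.
\]
By Assumption~\ref{as:nominal}, both $\zeta_{i-1}$ and $\zeta_i$ are then within $C\Gamma^2\omega^{-1/2}$ of $G_t(Y_t,\xi_t)$. This proves~\eqref{eq:tracking}.

\emph{Averaging.} Put $h=\omega^{-1/2}$. For $u\ge s+h$, write $\xi_u=e^{-\omega h}\xi_{u-h}+\sqrt{1-e^{-2\omega h}}\,\hat\xi$, where $\hat\xi$ is standard Gaussian and independent of $\mathcal{F}_{u-h}$. Then $\|\xi_u-\hat\xi\|_p\le C\Gamma e^{-\sqrt\omega}$ and $\|Y_u-Y_{u-h}\|_{2p}\le C\Gamma\omega^{-1/4}$. Comparing $X_u$ with $(Y_{u-h},G_u(Y_{u-h},\hat\xi))$ and using~\eqref{eq:tracking}, we get
\begin{equation}\label{eq:conditional}
\W\big(\Law(X_u),\G_u\Law(Y_{u-h})\big)\le C\Gamma^2\omega^{-1/4}.
\end{equation}
Apply Lemma~\ref{lem:comparison} on $[s+h,t]$, with this bound as $r$ and with $M=C\Gamma$. The initial interval $[s,s+h]$ adds an error of at most $C\Gamma\sqrt h$. Hence
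\[
\W\big(\Law(Y_t),P_{s,t}(Y_s,\cdot)\big)\le C\Gamma^2\omega^{-1/4}\log\omega .
\]
Together with~\eqref{eq:conditional} at $u=t$ and the Lipschitz property of $\G_t$, this proves~\eqref{eq:averaging}.

\emph{Nominal start.} For $t\ge h$, average~\eqref{eq:averaging} over the initial condition. For $t\le h$, note that~\eqref{eq:tracking} holds from time zero, because $Z_0=\zeta_0$. Thus $X_t$ is within $C\omega^{-1/4}$ of $(Y_0,G_t(Y_0,\xi_t))$, whose law is $\G_t\pi_0$. Finally, $\W(\pi_0,\pi_0P_{0,t})\le C\omega^{-1/4}$.
\end{proof}

\begin{proposition}\label{prop:virtual}
Let Assumption~\ref{as:plant} hold. Suppose that there are a Lipschitz map $\varphi:\R^k\to\R^m$ and $c>0$ such that $y\cdot b(t,y,\varphi(y))\le-c|y|^2+1/c$ for all $F\in\mathfrak{F}$ and all $(t,y)$. Then Assumption~\ref{as:baseline} holds, after changing the unit of time and enlarging $L$.
\end{proposition}

\begin{proof}
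On $[s,s+T]$, apply~\eqref{eq:shaping} with $\varphi$ in place of $G$ and with a sampling period $\Delta$. The first two steps of the preceding proof give $\|X_t\|_p\le C_T(1+|x|)$, and $\|Z_t-\varphi(Y_t)\|_p\le C_T\sqrt\Delta(1+|x|)$ for $t\ge s+\Delta$. Here constants may also depend on $\varphi$ and $c$.

Let $Y'$ solve the $Y$-equation with $z=\varphi(y)$, from the same point $y$. Gronwall's inequality gives $\|Y_t-Y_t'\|_p\le C_T\sqrt\Delta(1+|x|)$. Since $a$ is bounded, It\^o's formula for $|Y'|^p$ gives $\|Y'_{s+T}\|_p\le e^{-cT/2}|y|+C$. Choose $T$ large and then $\Delta$ small, and take $T$ as the unit of time.
\end{proof}

\section{Limits of Performance}\label{app:limits}

\begin{proof}[Proof of Proposition~\ref{prop:log}]
Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $\langle y\rangle=\sqrt{1+y^2}$ and $\mathbf{e}(u)=(\cos u,\sin u)$. Take $k=d=1$ and $m=2$. For $A\ge2$ and $n\in\mathbb{N}$, let $F_{A,n}$ be the plant $dZ=U\,dt$, $dY=b\,dt+dW$, with
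\[
b=-\tanh y+2\chi(y-A)\big[1-2\sin\big(z\cdot\mathbf{e}(nt)\big)\big]-y\,\chi\big(z_1/\langle y\rangle-1\big).
\]
Let $F_{A,\infty}$ be the same plant without the sine term. The class of all these plants satisfies Assumption~\ref{as:plant}. It has a baseline by Proposition~\ref{prop:virtual}, with $\varphi(y)=(2\langle y\rangle,0)$. The change of time unit does not affect any radius, so we keep the original unit.

Take $G=0$ and $\pi_t(dy)=\frac12\cosh^{-2}(y)\,dy$. This law is invariant for $dY=-\tanh Y\,dt+dW$. Its density is within constant factors of $e^{-2|y|}$, so it satisfies~\eqref{eq:poincare}.

\emph{The oracle radius is small for finite $n$.} Consider a second target with the same $\pi_t$ and with $G_t'(y)=\arcsin(\frac12)\,\chi(y-A+1)\,\mathbf{e}(nt)$. On the graph of $G'$ we have $b=-\tanh y$, so $F_{A,n}$ has zero defect for this target. Theorem~\ref{thm:main}, with constants depending on $n$, gives admissible processes that stay arbitrarily close to it. For the original target, it follows that
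\[
\rho^\star(F_{A,n})\le\sup_t\|G_t'\|_{L^p(\pi_t)}\le C_0e^{-2A/p},
\]
where $C_0$ does not depend on $A$ or $n$.

\emph{The oracle radius is larger for $n=\infty$.} Put $b_0(y)=-\tanh y+2\chi(y-A)$ and $v(y)=\exp(2\int_0^yb_0)$. Define $\phi$ by $\phi'(y)=2v(y)^{-1}\int_{-\infty}^yv$. Then $\frac12\phi''+b_0\phi'=1$.

Up to absolute constants, $v$ equals $e^{-2|y|}$ for $y\le A$ and $e^{2y-4A}$ for $y\ge A$. Hence $\phi'$ is positive and bounded, and $\phi'(y)\le Ce^{2(y\wedge A)}$ for $y\ge0$. The last term of $b$ vanishes unless $|z|\ge\langle y\rangle$. It\^o's formula therefore gives, for any admissible process with finite radius,
\[
\frac{d}{dt}\E\,\phi(Y_t)\ge1-\sup_{y\ge0}\frac{\phi'(y)}{\langle y\rangle^{p-1}}\,\E|Z_t|^p\ge1-Ce^{2A}A^{1-p}\,\E|Z_t|^p .
\]
The function $t\mapsto\E\,\phi(Y_t)$ is bounded, and the radius is at least $\sup_t\|Z_t\|_p$. Thus $\rho^\star(F_{A,\infty})\ge A^{1-1/p}e^{-2A/p}/C$.

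\emph{No feedback can exploit all frequencies.} Fix a feedback and a time $t$, and run the feedback on $F_{A,\infty}$. By Girsanov's theorem, its law on $F_{A,n}$ is obtained by weighting with the exponential martingale $M^n$ of
\[
\theta_u^n=-4\chi(Y_u-A)\sin\big(Z_u\cdot\mathbf{e}(nu)\big).
\]
Let $\Phi$ be a bounded function of $X_t$. Conditionally on the seed and $X_0$, it is a constant plus $\int_0^t\varsigma_u\,dW_u$, with $\E\int_0^t\varsigma_u^2\,du<\infty$. Consequently
\[
\E[(M_t^n-1)\Phi]=\E\int_0^tM_u^n\theta_u^n\varsigma_u\,du .
\]
The function $\sin(z\cdot\mathbf{e}(\cdot))$ has mean zero over a period, and $X$ is continuous. So $\theta^n\to0$ weakly in $L^2[0,t]$ along almost every path. By dominated convergence, $\|\int_I\theta^n\varsigma\,du\|_2\to0$ for each interval $I$.

Since $|\theta^n|\le4$, we have $\|M_u^n-M_{u'}^n\|_2\le C_t|u-u'|^{1/2}$ uniformly in $n$. Freeze $M^n$ on a partition of $[0,t]$, let $n\to\infty$, and then refine the partition. This shows that $\E[(M_t^n-1)\Phi]\to0$.

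The laws of $X_t$ under $F_{A,n}$ thus converge weakly to its law under $F_{A,\infty}$. By lower semicontinuity of $\W$, the supremum over $n$ of the feedback's radius is at least $\rho^\star(F_{A,\infty})$. Choosing $A$ with $C_0e^{-2A/p}=\epsilon$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:noise}]
Let $f$ be smooth, with $f(y)=y$ for $|y|\le1$ and $f(y)=-2y$ for $|y|\ge2$. Let $\chi:\R\to[0,1]$ be continuous, not identically zero, and supported in $[1/2,1]$. For $|\theta|\le1/10$, consider
\[
\dot Y=f(Y)+\chi(t)\sin Z+\theta\chi(t-1),\qquad\dot Z=U .
\]
The nominal law is the point mass at the origin, and $U=-2Z$ is a baseline.

An oracle moves $Z$ monotonically to $-\arcsin(\theta/e)$ by time $1/2$ and holds it there. Then
\[
Y_t=\theta e^t\int_0^te^{-u}\big[\chi(u-1)-\chi(u)/e\big]\,du .
\]
This is $O(|\theta|)$ on $[0,2]$ and zero afterwards. Hence $\rho^\star\le C|\theta|$.

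Now run any feedback on the two plants $\pm\theta$, with $\theta\ne0$ and the same seed. Their states agree at time $1$. After that time, $Y$ does not depend on the input, and the set $\{|y|\ge1\}$ is forward invariant. As long as both solutions remain in $(-1,1)$, their difference is $2\theta e^t\int_1^te^{-u}\chi(u-1)\,du$. This expression exceeds $2$ in absolute value at some deterministic time $t$. At that time, one of the two plants has $\Prob(|Y_t|\ge1)\ge1/2$, so its radius is at least $1/2$. Take $|\theta|$ small enough that $C|\theta|\le\epsilon$.
\end{proof}

\end{document}
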